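# Estimation of Random Times for Stopped One-Dimensional Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known diffusion $Y$ is observed at an independent random time $T$, and the density of $T$ is to be estimated from $n$ independent copies of $Y_T$. Earlier solutions need self-similarity or a convolution structure. We treat all regular one-dimensional diffusions. For bounded $T$ we bound the minimax risk from above and below by one explicit functional of the first hitting times, with constants that do not depend on $Y$. In particular, the law of a bounded $T$ is identifiable if and only if $Y$ has a natural boundary. For unbounded $T$ we characterize the diffusions that allow polynomial rates for analytic densities. We also determine how far the Brownian rate $(\log n)^{-\beta}$ for $\beta$-Hölder densities can be improved. A diffusion started at a boundary gains essentially at most a factor $(\log\log n)^{-\beta}$, whereas a smooth diffusion on the whole line can come arbitrarily close to $(\log n)^{-2\beta}$.

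**AMS Numbers:** 62G07, 62G20, 60J60, 60G40.

## 1 Introduction

The statistical Skorokhod embedding problem of Belomestny and Schoenmakers (2015, 2016) asks for the law of a random time $T$, given a sample of $Y_T$ for a known process $Y$ independent of $T$. They treated Brownian motion and a class of Lévy processes, and Comte and Genon-Catalot (2015) treated the Poisson process. Schulmann (2019, 2021) extended the Mellin transform method to self-similar processes and found that Bessel processes of all dimensions have the Brownian rate. For self-similar processes the problem is a multiplicative deconvolution, for which see also Belomestny and Goldenshluger (2020). To our knowledge, all these results rest on scaling or on a convolution structure. They do not say which property of a process determines the rate.

We answer this question for arbitrary one-dimensional diffusions. Let $\Phi_y(\theta)=-\log \mathrm E\,e^{-\theta H_y}$, where $H_y$ is the hitting time of $y$. Let $\Theta(t,N)$ be the largest $\theta$ for which some level $y$ satisfies
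$$\Phi_y'(\theta)\ge t\qquad\text{and}\qquad \Phi_y(\theta)-\theta\Phi_y'(\theta)\le N .$$
We prove that the minimax risk $R_n$ at a point $x$, over $\beta$-Hölder densities on $[0,\tau]$ with $\tau\ge2x$, satisfies
$$c\,\Theta\big(\tfrac{x}{200},\log n\big)^{-\beta}\le R_n\le C\,\Theta\big(2\tau,\tfrac14\log n\big)^{-\beta}+Cn^{-c}. \tag{1}$$
The constants are the same for all diffusions and all $n$, and for each fixed diffusion the last term is negligible. So (1) gives the exact order whenever constant factors in the arguments of $\Theta$ change it by only a constant factor.

For unbounded $T$ the lower bound remains valid, and we prove the corresponding upper bound when $\Theta$ is at least of order $\log n$. This characterizes the diffusions that allow the Brownian rate, and those that allow polynomial rates for analytic densities. We do not determine the best exponent of these polynomial rates, or the rate for unbounded $T$ when $\Theta$ is of smaller order.

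Section 2 introduces $\Theta$. The estimator is built in Section 3 and analysed in Section 4. In Section 5 we compute $\Theta$ from the drift. Section 6 contains the lower bound and the identifiability criterion, and Section 7 identifies the fastest possible rates. The longer proofs are in Section 8.

## 2 Laplace Transform of Hitting Times

Let $Y$ be a regular diffusion on an interval, without killing, with speed measure $m$. Each accessible endpoint is absorbing or instantaneously reflecting, and explosion counts as absorption. The starting point $o$ is an interior point, or a reflecting or entrance endpoint. We use the standard theory as summarized in Borodin and Salminen (2002, Chapter II).

For an interior point $y\ne o$, $\operatorname{Re}z\ge0$ and $\theta>0$ put
$$\psi_y^u(z)=\mathrm E_u[e^{-zH_y};H_y<\infty],\qquad \psi_y=\psi_y^o,$$
$$\Phi_y(\theta)=-\log\psi_y(\theta),\qquad J_y(\theta)=\Phi_y(\theta)-\theta\Phi_y'(\theta).$$
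If the law of $H_y$ is tilted by $e^{-\theta H_y}$, then $\Phi_y'(\theta)$ is the new mean and $J_y(\theta)$ is the relative entropy of the tilt.

**Definition 1.** A number $\theta>0$ is *$(t,N)$-admissible* if $\Phi_y'(\theta)\ge t$ and $J_y(\theta)\le N$ for some $y$. The *resolution* of $Y$ is
$$\Theta(t,N)=\sup\big(\{1/t\}\cup\{\theta:\theta\text{ is }(t,N)\text{-admissible}\}\big).$$

Since $\Phi_y$ is concave, every positive number below an admissible one is admissible. If $y$ lies between $o$ and $y'$, then $\Phi_{y'}-\Phi_y=-\log\psi_{y'}^y$ is nonnegative, increasing and concave. Hence $\Phi_y'(\theta)$ and $J_y(\theta)$ increase as $y$ moves away from $o$. Both are continuous in $y$ and tend to $0$ as $y\to o$.

A *Stieltjes function* is a nonzero function $S(z)=s_0+\int_{[0,\infty)}(\lambda+z)^{-1}\nu(d\lambda)$ with $s_0\ge0$ and $\nu\ge0$. On $(0,\infty)$, $S(\theta)$ is nonincreasing and $\theta S(\theta)$ is nondecreasing. Moreover,
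$$\cos(\alpha/2)\,S(|z|)\le|S(z)|\le S(|z|)/\cos(\alpha/2),\qquad|\arg z|\le\alpha<\pi. \tag{2}$$
Indeed, $\cos(\alpha/2)(\lambda+|z|)\le|\lambda+z|\le\lambda+|z|$, and all terms of $S(z)$ lie in one sector of opening $\alpha$. By the spectral theorem, the Green function $G_z(u,u)$ of a diffusion is a Stieltjes function of $z$.

The following factorization is known; see Kent (1980) and Yamazato (1990).

**Theorem 2.** *Let $\lambda_1<\lambda_2<\dots$ be the eigenvalues of the negative generator on the interval between $o$ and $y$, with a Dirichlet condition at $y$, and also at $o$ if $o$ is interior. Then $\sum_k1/\lambda_k<\infty$ and*
$$\psi_y(z)=S(z)/\Pi(z),\qquad\Pi(z)=\prod_k(1+z/\lambda_k),$$
*where $S$ is a Stieltjes function with $S(0)\le1$.*

*Proof.* If $o$ is an endpoint, this holds with $S=1$ by Kent (1980). Otherwise let $\chi_z$ be the $z$-eigenfunction of the generator that vanishes at $y$ and has unit slope there in natural scale, in the direction of $o$. Then $\chi_z(o)$ is entire of order at most $1/2$ with zeros $-\lambda_k$, so it equals $\chi_0(o)\Pi(z)$. The Green function of $Y$ killed at $y$ takes the value $\psi_y(z)\chi_z(o)$ at $(o,o)$, and it is a Stieltjes function. ∎

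Write $A(\omega)=\log|\Pi(i\omega)|$. The next lemma says that the entropy $J_y$ governs the decay of the characteristic function of $H_y$.

**Lemma 3.** *For all $\theta>0$:*

(i) $\sum_k(\lambda_k+\theta)^{-1}\le\Phi_y'(\theta)\le\sum_k(\lambda_k+\theta)^{-1}+1/\theta$;

(ii) $A(\theta/e)-1\le J_y(\theta)+\log S(\theta)\le A(\theta)$;

(iii) $|\psi_y(i\omega)|\ge\frac14e^{-J_y(\theta)}$ *for $|\omega|\le\theta/e$.*

*Proof.* We have $0\le-\theta S'(\theta)/S(\theta)\le1$, which gives (i). With $\gamma(v)=\log(1+v)-v/(1+v)$,
$$J_y(\theta)+\log S(\theta)=\sum_k\gamma(\theta/\lambda_k)+\theta S'(\theta)/S(\theta).$$
So (ii) follows from
$$\tfrac12\log(1+v^2/e^2)\le\gamma(v)\le\tfrac12\log(1+v^2).$$
The second inequality holds because $\gamma'(v)=v/(1+v)^2$. In the first, the difference vanishes at $0$ and $\infty$, and it first increases and then decreases. Finally, (2) gives $|\psi_y(i\omega)|\ge S(\theta)e^{-A(\theta/e)}/\sqrt2$, which implies (iii). ∎

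For a fixed diffusion and fixed $t$, the resolution is finite and
$$\Theta(t,N)=e^{o(N)},\qquad N\to\infty. \tag{3}$$
To see this, note that $\Phi_y'(\theta)\ge t$ with $\theta\ge1/t$ forces $y$ to lie beyond one of at most two fixed points $y_0\neq o$. By Lemma 3(ii), $J_{y_0}(\theta)/\log\theta\to\infty$.

## 3 Construction of the Estimator

Let $X_1,\dots,X_n$ be independent copies of $Y_T$, where $T$ has density $f$. Imagine that the path is continued from the observed position until it hits a distant level $y$. Unless $y$ was visited before $T$, the remaining time is $H_y-T$. This is an additive deconvolution problem with the known error $H_y$. Averaging over the continuation leads to the function
$$g_\omega(u)=\psi_y^u(i\omega)/\psi_y(i\omega).$$

**Lemma 4.** *If $T\le\tau$, $\Phi_y'(\theta)\ge2\tau$ and $|\omega|\le\theta/e$, then*
$$\|g_\omega\|_\infty\le4e^{J_y(\theta)},\qquad\big|\mathrm E\,g_\omega(Y_T)-\mathrm E\,e^{i\omega T}\big|\le8e^{-\theta\tau}.$$

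*Proof.* The first bound is Lemma 3(iii). For $v\le\tau$ the Markov property gives
$$\mathrm E[\psi_y^{Y_v}(i\omega);v<H_y]=e^{i\omega v}\,\mathrm E[e^{-i\omega H_y};v<H_y<\infty].$$
Therefore
$$\big|\mathrm E\,\psi_y^{Y_v}(i\omega)-e^{i\omega v}\psi_y(i\omega)\big|\le2\,\mathrm P(H_y\le\tau)\le2e^{\theta\tau-\Phi_y(\theta)}.$$
After division by $|\psi_y(i\omega)|$ the right side is at most $8e^{\theta\tau-\theta\Phi_y'(\theta)}$. ∎

Fix a smooth even function $\kappa$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[0,\frac14]$ and vanishes on $[\frac12,\infty)$. Let $K_0$ be its inverse Fourier transform. For $1\le M\le\Omega$ put
$$K(v)=\Omega K_0(\Omega v)e^{-Mv^2/2},\qquad\tilde K(s)=\int_{\mathbb R} e^{-sv}K(v)\,dv. \tag{4}$$
With $M=\Omega=\theta/e$, our estimator for bounded $T$ is
$$\hat f_n(x)=\frac1{2\pi}\int_{-\Omega}^{\Omega}\tilde K(i\omega)\,e^{-i\omega x}\,\frac1n\sum_{k=1}^ng_\omega(X_k)\,d\omega. \tag{5}$$

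## 4 Convergence Analysis

Fix $x>0$, $\rho\in(0,x/2]$, $\beta>0$, $L\ge1/x$ and $\tau\in[2x,\infty]$. Among the probability densities on $[0,\tau)$ we consider two classes.

- $\mathcal H_\tau$ consists of those whose Hölder norm of order $\beta$ on $[x-\rho,x+\rho]$ is at most $L$.
- $\mathcal A_\tau$ consists of those that extend from $(x-\rho,x+\rho)$ to a holomorphic function bounded by $L$ on $\{|z-x|<\rho\}$.

Every density in the sectorial classes of Schulmann (2021) lies in $\mathcal A_\infty$ for suitable $\rho$ and $L$. The minimax risk over a class $\mathcal F$ is
$$R_n(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\big(\mathrm E|\hat f-f(x)|^2\big)^{1/2}.$$
In Theorems 5, 6 and 10 and their proofs, $c$ and $C$ denote positive constants that may depend on $x,\rho,\beta,L,\tau$, but **not on $Y$ or $n$**.

**Theorem 5.** *Let $\tau<\infty$, $n\ge2$ and $\Theta=\Theta(2\tau,\frac14\log n)$. Then*
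$$R_n(\mathcal H_\tau)\le C(\Theta^{-\beta}+n^{-c}),\qquad R_n(\mathcal A_\tau)\le C(e^{-c\Theta}+n^{-c}).$$

*Proof.* The risks are at most $L$, so we may assume that $\Theta$ and $n$ are large. Then $\theta=\min(\Theta/2,n^{1/8})$ is admissible. Use a corresponding level $y$ in (5). Lemmas 4 and 14(i) give
$$|\mathrm E\hat f_n(x)-K*f(x)|\le3\Omega e^{-\theta\tau}+2e^{-\Omega/8},$$
$$\operatorname{Var}\hat f_n(x)\le2\Omega^2e^{2J_y(\theta)}/n\le n^{-1/4}.$$
The remaining error $K*f(x)-f(x)$ is bounded in Lemma 14(ii). ∎

If $T$ is unbounded, the event $H_y\le T$ is no longer negligible and Lemma 4 fails. A different linear estimator gives the following result.

**Theorem 6.** *There is an absolute constant $D$ with the following property. If $\Theta=\Theta(Dx,\frac14\log n)\ge a\log n$ for some $a>0$, then*
$$R_n(\mathcal H_\infty)\le C(\Theta^{-\beta}+n^{-c}),\qquad R_n(\mathcal A_\infty)\le Cn^{-c}.$$
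*Here $c$ and $C$ may also depend on $a$.*

The proof is in Section 8.1. By (3), the terms $n^{-c}$ in both Hölder bounds are negligible for every fixed diffusion.

## 5 Application to Bessel Processes and Diffusions with Drift

We write $\sim$ for asymptotic equality and $\asymp$ for equality of orders.

**Example 7.** For a Bessel process of dimension $d$ started at $0$, scaling gives $\Phi_y(\theta)=\Phi_1(y^2\theta)$, and
$$e^{\Phi_1(v)}=\Gamma(d/2)\,(v/2)^{(2-d)/4}I_{d/2-1}(\sqrt{2v}).$$
Thus $\Phi_1(v)\sim\sqrt{2v}$ and, by concavity, $v\Phi_1'(v)\sim\sqrt{v/2}$. So $J_y(\theta)\sim\theta\Phi_y'(\theta)$ as $y^2\theta\to\infty$. It follows that $\Theta(t,N)\sim N/t$ in every dimension.

Now let $dY=b(Y)\,dt+dW$ on $\mathbb R$ with $Y_0=0$, where
$$b\in C^1(\mathbb R),\qquad\lim_{\theta\to\infty}\sup_u\frac{|b'(u)|}{\theta+b(u)^2}=0. \tag{6}$$

**Theorem 8.** *Assume (6) and put $w=\sqrt{b^2+2\theta}$. As $\theta\to\infty$, uniformly in $y>0$,*
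$$\Phi_y'(\theta)\sim\int_0^y\frac{du}{w},\qquad J_y(\theta)\sim\int_0^y\frac{(w-b)^2}{2w}\,du .$$
*Negative levels are covered by replacing $b(u)$ with $-b(-u)$.*

The two integrals are the travel time and the Freidlin–Wentzell action of a path with speed $w$. See Section 8.2 for the proof.

**Example 9.** For fixed $t$ and $N\to\infty$ we obtain the following. In the last four rows $b$ is odd and has the stated form for large $|u|$.

| Drift $b(u)$ | Resolution $\Theta(t,N)$ |
|---|---|
| $b'$ bounded, e.g. Ornstein–Uhlenbeck | $\asymp N$ |
| $u\log^\alpha\lvert u\rvert$, $0<\alpha\le1$ | $\asymp N(\log N)^\alpha$ |
| $-u\log^\alpha\lvert u\rvert$, $0<\alpha<1$ | $N\exp\big(-(2^{1-\alpha}t+o(1))(\log N)^\alpha\big)$ |
| $-u\log\lvert u\rvert$ | $N^{e^{-t}+o(1)}$ |
| $\pm u\log^\alpha\lvert u\rvert$, $\alpha>1$ | bounded |

In the first row, $y=B\sqrt\theta$ with $B\ge2$ gives $\Phi_y'(\theta)\ge c\log B$ and $J_y(\theta)\le CB^2\theta$. Conversely, $\Phi_y'(\theta)\ge t$ forces $|y|\ge c\sqrt\theta$. The integrand of the action is at least $c\sqrt\theta$ for $|u|\le c\sqrt\theta$, so $J_y(\theta)\ge c\theta$.

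For the other rows define $u_\theta>0$ by $|b(u_\theta)|=\sqrt\theta$, so that $u_\theta\asymp\sqrt\theta/\log^\alpha\theta$. For $y\ge u_\theta$,
$$\int_0^y\frac{du}w=\int_{u_\theta}^y\frac{du}{u\log^\alpha u}+o(1).$$
For the outward drift, the integrand of the action is of order $\sqrt\theta$ on $[0,u_\theta]$ and at most $\theta^2/b^3$ beyond. Hence $J_y(\theta)\asymp u_\theta\sqrt\theta$. For the inward drift, $J_y(\theta)\asymp y^2\log^\alpha y$. Setting the travel time equal to $t$ gives the table. If $\alpha>1$, this is impossible for large $\theta$.

## 6 Optimality

The resolution also bounds the risk from below, for every diffusion.

**Theorem 10.** *Let $\tau\in[2x,\infty]$, $n\ge2$ and $\Theta=\Theta(x/200,\log n)$. Then*
$$R_n(\mathcal H_\tau)\ge c\,\Theta^{-\beta},\qquad R_n(\mathcal A_\tau)\ge c\,e^{-C\Theta}.$$

The proof is in Section 8.3. Together with Theorem 5 it gives (1). For bounded and unbounded $T$ alike, we obtain
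$$R_n(\mathcal H_\tau)\asymp(\log n)^{-\beta}$$
for every drift with bounded derivative, and
$$R_n(\mathcal H_\tau)\asymp(\log n)^{-\beta}(\log\log n)^{-\alpha\beta}\qquad\text{for }b(u)=u\log^\alpha|u|,\ 0<\alpha\le1. \tag{7}$$

**Corollary 11.** *If at least one endpoint is natural in Feller's classification, then the law of $Y_T$ determines the law of $T$ among bounded times. Otherwise, for every $\tau>0$, two different densities on $[0,\tau]$ give the same law of $Y_T$.*

*Proof.* Consider the right endpoint $r\neq o$. By additivity of $\Phi_y$ in $y$, we may take $o$ to be interior when studying $\sup_{y>o}\Phi_y'$. As $y\uparrow r$, the sum in Lemma 3(i) increases to the trace of the $\theta$-resolvent of $Y$ killed on leaving $(o,r)$.

If this trace is finite for some $\theta$, the spectrum is discrete, and $0$ is not an eigenvalue because of the killing at $o$. The trace is then finite at $\theta=0$ and tends to $0$ as $\theta\to\infty$. With $\mathsf s$ the scale function, the trace at $0$ is comparable to
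$$\int_o^r\min\{\mathsf s(u)-\mathsf s(o),\ \mathsf s(r)-\mathsf s(u)\}\,m(du).$$
By Feller's criterion this integral is infinite exactly when $r$ is natural.

So if an endpoint is natural, Lemma 4 applies for every $\theta$, and the characteristic function of $T$ is determined. If none is natural, then $\sup_y\Phi_y'(\theta)\to0$ as $\theta\to\infty$. For large $\theta$ the construction of Section 8.3, with $x=\tau/2$, then has no barriers. It gives two densities with exactly the same law of $Y_T$. ∎

The negative half of Corollary 11 is close to classical: it reflects Müntz's theorem and the summability of reciprocal eigenvalues found by McKean (1956).

**Corollary 12.** *The following are equivalent:*

(i) *$\liminf_{N\to\infty}\Theta(t,N)/N>0$ for every $t>0$;*

(ii) *$R_n(\mathcal H_\infty)=O((\log n)^{-\beta})$ for every $x>0$;*

(iii) *for every $x>0$ there is $c>0$ with $R_n(\mathcal A_\infty)=O(n^{-c})$.*

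*Proof.* Theorem 6 shows that (i) implies (ii) and (iii). Theorem 10 gives both converses. ∎

For instance, the Ornstein–Uhlenbeck process allows polynomial rates. With the drift $-u\log^\alpha|u|$ no polynomial rate is possible, however small $\alpha>0$ is.

## 7 The Fastest Rates

By (7), Brownian motion is not the most informative diffusion. How much can be gained depends on whether the process can move in one direction or in two.

**Theorem 13.**

(i) *If $Y$ starts at an endpoint, then $\sum_{N\ge1}1/\Theta(t,N)=\infty$ for every $t$. Consequently $R_n(\mathcal H_\tau)$ is not $O\big((\log n)^{-\beta}(\log\log n)^{-\beta-\varepsilon}\big)$ for any $\varepsilon>0$. The rate with $\varepsilon=0$ is attained by such a diffusion.*

(ii) *Under (6), $\Theta(t,N)=o(N^2)$, so $(\log n)^{2\beta}R_n(\mathcal H_\tau)\to\infty$. Conversely, for every sequence $\gamma_n\to\infty$ there is a smooth drift satisfying (6) with*
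$$R_n(\mathcal H_\infty)=O\big(\gamma_n(\log n)^{-2\beta}\big).$$

*Proof.* (i) If the other endpoint is not natural, $\Theta(t,\cdot)$ is bounded. Otherwise let $y(\theta)$ be the level closest to $o$ with $\Phi_y'(\theta)=t$, and put $J(\theta)=J_{y(\theta)}(\theta)$. This level moves outward as $\theta$ grows. Since $J_y(\theta)/\theta^2=-(\Phi_y(\theta)/\theta)'$ and $\Phi_y(\theta)/\theta\to0$, we have for every $\theta_0$
$$\int_{\theta_0}^\infty\frac{J(\theta)}{\theta^2}\,d\theta\ge\int_{\theta_0}^\infty\frac{J_{y(\theta_0)}(\theta)}{\theta^2}\,d\theta=\frac{\Phi_{y(\theta_0)}(\theta_0)}{\theta_0}\ge t.$$
The tails of the integral do not tend to zero, so it diverges.

If $\theta\ge1/t$ and $N<J(\theta)$, then $\Theta(t,N)\le\theta$. Hence
$$\sum_{N\ge1}\frac1{\Theta(t,N)}=\int_0^\infty\#\{N:\Theta(t,N)\le\theta\}\,\frac{d\theta}{\theta^2}\ge\int_{1/t}^\infty\frac{J(\theta)-1}{\theta^2}\,d\theta=\infty .$$
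Theorem 10 gives the claim about $R_n$. For attainment take $|Y|$ in (7) with $\alpha=1$. By symmetry, $|Y_T|$ is a sufficient statistic.

(ii) By Theorem 8, $\Phi_y'(\theta)\ge t$ forces $|y|\to\infty$ as $\theta\to\infty$, and then $J_y(\theta)/\sqrt\theta\to\infty$. This proves the first claim.

For the second, let $\Gamma(\theta)$ increase to infinity. We choose an increasing sequence $B_j\ge(j+1)^2$ below. Take a smooth nondecreasing $b$ with $b(0)=0$ and $b'\le1+|b|^{3/2}$ that equals $(-1)^jB_j$ on an interval $E_j$ of length $jB_j$. Since $\int_{\mathbb R}(1+|v|^{3/2})^{-1}dv\le 6$, we can arrange that the complement of $\bigcup_jE_j$ has length at most $10$. Condition (6) holds.

For $B_{j-1}<\theta\le B_j$ let $y$ be the far end of $E_j$. The travel time to $y$ is at least $j/2$. The drift points outward, so the integrand of the action is at most $\min(\sqrt{2\theta},\theta^2/|b|^3)$. The interval $E_{j-1}$ lies on the other side of $0$. The action is therefore at most
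$$j+\sqrt{2\theta}\,\Big(10+\sum_{i\le j-2}iB_i\Big).$$
Choose the sequence recursively so that $\Gamma(B_{j-1})\ge3\big(11+\sum_{i\le j-2}iB_i\big)$. Then, for each $t$ and all large $\theta$, we have $\Phi_y'(\theta)\ge t$ and $J_y(\theta)\le\Gamma(\theta)\sqrt\theta$. For slowly growing $\Gamma$ this gives $\Theta(t,N)\ge N^2/\Gamma(N^2)^2$ for large $N$. Now apply Theorem 6. ∎

The divergent series in (i) is a condition of Denjoy–Carleman type. The alternating construction in (ii) follows the idea of Mandelbrojt (1940), who wrote smooth functions as sums of two quasi-analytic ones.

## 8 Proofs

For integrable $h$ on $[0,\infty)$ put
$$P_h=\int_0^\infty h(v)\,\mathrm P(Y_v\in\cdot\,)\,dv,$$
and let $\|P_h\|$ be its total variation norm.

### 8.1 Proof of Theorem 6

We may assume that $n$ is large. Put
$$N=\tfrac14\log n,\qquad t=Dx,\qquad\theta=\Theta/2\ge2aN,\qquad R=\theta/e,\qquad\varepsilon=e^{-3N/2}.$$
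Choose $y$ with $\Phi_y'(\theta)\ge t$ and $J_y(\theta)\le N$, and drop the index $y$.

Let $h$ have compact support in $[0,\infty)$, with $\|h\|_1\le1$ and $\|P_h\|\le\varepsilon$. We show that its Laplace transform $F(s)=\int e^{-sv}h(v)\,dv$ is small on a vertical segment, and then obtain the estimator by duality.

**Step 1: a decomposition of $F$.** Let $p_r(u,y)$ be the transition density with respect to $m$, and let $G(z)=G_z(y,y)$. The Laplace transform of $r\mapsto p_r(u,y)$ is $\psi^u(z)G(z)$. By the Markov property,
$$e^{zv}\psi(z)G(z)=\int_0^ve^{z(v-r)}p_r(o,y)\,dr+G(z)\,\mathrm E\,\psi^{Y_v}(z).$$
This holds for $\operatorname{Re}z>0$, and by continuity for imaginary $z\ne0$. Integrating against $h$ gives, for imaginary $s\neq0$,
$$F(s)=Q(s)+\frac1{\psi(-s)}\int\psi^u(-s)\,P_h(du), \tag{8}$$
where
$$Q(s)=\frac{W(s)\,\Pi(-s)}{S(-s)G(-s)},\qquad W(s)=\int h(v)\int_0^ve^{-s(v-r)}p_r(o,y)\,dr\,dv.$$
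The function $W$ is entire and bounded on $\operatorname{Re}s\ge0$, and $Q$ is holomorphic off $[0,\infty)$. By Lemma 3(iii),
$$|F(i\omega)-Q(i\omega)|\le4e^{-N/2},\qquad0<|\omega|\le R. \tag{9}$$

**Step 2: a bound for $Q$.** Let $Z=W/(SG)$ on the right half-plane. By (8),
$$|Z(i\omega)|\le e^{-A(\omega)}+\varepsilon/|S(i\omega)|.$$
Lemma 3(ii) gives $\varepsilon\le e^{-N-1}\le S(\theta)e^{-A(R)}$, and (2) gives $S(\theta)/|S(i\omega)|\le\sqrt2\,|1+i\omega/\theta|$. Hence
$$|Z(i\omega)|\le3\,|1+i\omega/\theta|\,\exp\big(-A(\omega)+(A(\omega)-A(R))_+\big).$$

By (2), $Z(s)/(1+s/\theta)^2$ is bounded. The Poisson integral of $\log|1+i\omega/\lambda|$ is $\log|1+s/\lambda|$. So $\log|Z|$ is at most the Poisson integral of its boundary values, and the term $-A$ contributes $-\log|\Pi(s)|$.

To treat $(A-A(R))_+$, write $\sigma=\operatorname{Re}s$. For $|s|\le R/10$ and $|\omega|\ge R$ the Poisson kernel is at most $1.25\,\sigma/(\pi\omega^2)$. Integration by parts gives
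$$\int_{|\omega|>R}\frac12\log\frac{\lambda^2+\omega^2}{\lambda^2+R^2}\,\frac{d\omega}{\pi\omega^2}=\frac2\pi\int_R^\infty\frac{d\omega}{\lambda^2+\omega^2}\le\min(1/\lambda,1/R).$$

For $\delta\in(0,1)$ consider the two sectors
$$\Sigma=\{s:\ \pi/8<|\arg s|<\pi/2,\ |s|<\delta R/10\}.$$
By (2), the quotient $S(s)G(s)/(S(-s)G(-s))$ is bounded on $\Sigma$ by an absolute constant. Therefore
$$|Q(s)|\le C\prod_k\Big|\frac{\lambda_k-s}{\lambda_k+s}\Big|\exp\big(1.25\,\sigma\min(1/\lambda_k,1/R)\big),\qquad s\in\Sigma.$$

We have $|\lambda-s|/|\lambda+s|\le\exp(-2\lambda\sigma/|\lambda+s|^2)$. So a factor with $\lambda_k\ge\delta R$ is at most $e^{-0.4\sigma/\lambda_k}$. Each remaining factor is at most $e^{1.25\sigma/R}$, and their number $\nu$ satisfies $\nu\log(1/\delta)\le A(R)\le N+1$. By Lemma 3(i),
$$\sum_{\lambda_k\ge\delta R}1/\lambda_k\ge t-(\nu+1)/\theta .$$
The product is thus at most $\exp\big(-\sigma(0.4t-4(\nu+1)/\theta)\big)$. Since $\theta\ge2aN$, we can fix $\delta$, depending only on $at$, so that
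$$|Q(s)|\le Ce^{-t\sigma/4},\qquad s\in\Sigma. \tag{10}$$

**Step 3: a bound for $F$.** The function $F-Q$ is bounded by $C$ on $\Sigma$ and satisfies (9) on the vertical sides. Consider points of $\Sigma$ with $|\arg s|\ge\pi/4$ and $|s|\le\delta R/20$. Seen from them, the vertical side has harmonic measure at least an absolute constant. Lemma 15 and (10) give at these points
$$|F(s)|\le C\big(e^{-t\sigma/4}+e^{-c_1N}\big).$$

Now fix
$$\sigma=c_2N,\qquad M=\sigma/x,\qquad\Omega=\min(\delta R/40,\ e^{\sigma x/2}).$$
For small $c_2$ and large $n$ we have $t\sigma/4\le c_1N$, $5\sigma\le\Omega$ and $1\le M\le\Omega$. Then $|F(\sigma+i\omega)|\le Ce^{-t\sigma/4}$ for $\sigma\le|\omega|\le\Omega$.

To reach $|\omega|<\sigma$, apply Lemma 15 in the right half-plane slit along $\sigma+i[\sigma,2\sigma]$, where $|F|\le1$. By scale invariance there is an absolute $c_3>0$ with
$$|F(\sigma+i\omega)|\le Ce^{-c_3t\sigma},\qquad|\omega|\le\Omega.$$
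Set $D=3/c_3$, and let $K$ be the kernel (4). We use Lemma 14(i), together with $\sigma^2/(2M)=\sigma x/2$ and $\Omega^2/(8M)\ge3\sigma x$. This gives
$$\Big|\int h(v)K(x-v)\,dv\Big|=\frac1{2\pi}\Big|\int_{\operatorname{Re}s=\sigma}F(s)\tilde K(s)e^{sx}\,ds\Big|\le C\Omega e^{-3\sigma x/2}\le Ce^{-\sigma x}=:\eta .$$

**Step 4: duality.** This step follows the principle of Donoho and Liu (1991). By homogeneity, every compactly supported integrable $h$ satisfies
$$\Big|\int h(v)K(x-v)\,dv\Big|\le\eta\|h\|_1+\frac\eta\varepsilon\|P_h\| .$$
All $P_h$ have densities with respect to $m'=\int_0^\infty e^{-v}\mathrm P(Y_v\in\cdot\,)\,dv$. By the Hahn–Banach theorem, extend the functional on the left from the pairs $(h,P_h)$ to $L^1(dv)\oplus L^1(m')$. We obtain a function $g$ with
$$|g|\le\eta/\varepsilon\le Cn^{3/8},\qquad|\mathrm E\,g(Y_v)-K(x-v)|\le\eta\quad\text{for almost every }v\ge0.$$
The estimator $n^{-1}\sum_kg(X_k)$ therefore has risk at most
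$$|K*f(x)-f(x)|+\eta+Cn^{-1/8}.$$
Lemma 14(ii) completes the proof. ∎

### 8.2 Proof of Theorem 8

We have $\Phi_y(\theta)=\int_0^yk\,du$, where $k\ge0$ is the logarithmic derivative of the increasing $\theta$-eigenfunction. It is smooth in $\theta$. It is increasing and concave in $\theta$, because its integrals over intervals are. With primes denoting derivatives in $u$,
$$k'=2\theta-2bk-k^2 .$$

Put $k_0=w-b$. By (6), both $k_0'/k_0=-b'/w$ and $w'/w$ are $o(w)$ as $\theta\to\infty$, uniformly in $u$. So $v=k/k_0$ satisfies
$$v'=-(v-1)\big(v(w-b)+(w+b)\big)+o(w)\,v .$$
The second factor is at least $2w\min(v,1)$. For fixed small $\eta>0$ and large $\theta$, a solution therefore cannot leave the band $|v-1|\le\eta$.

On $[-2,-1]$ we have $w\pm b\sim\sqrt{2\theta}$. There the equation reads
$$v'=-(1+o(1))\sqrt{2\theta}\,(v^2-1)+o(\sqrt\theta)\,v,$$
so every nonnegative solution enters the band before $u=-1$. Thus $k\sim k_0$ uniformly on $[-1,\infty)$. Since $k_0\le2w$, also $b+k\sim w$.

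Let $k_1=\partial_\theta k$ and $k_2=k-\theta k_1$. Then $0\le\theta k_1\le k$ and $0\le k_2\le k$, and
$$k_1'=2-2(b+k)k_1,\qquad k_2'=k^2-2(b+k)k_2 .$$
Both $r=wk_1$ and $r=2wk_2/k_0^2$ are bounded at $u=-1$, uniformly for large $\theta$. On $[-1,\infty)$ both satisfy
$$r'=2w\big(1+o(1)-(1+o(1))\,r\big).$$
As $w\ge\sqrt{2\theta}$, it follows that $r\to1$ uniformly on $[0,\infty)$. Integrating $k_1$ and $k_2$ over $[0,y]$ gives the claim. ∎

### 8.3 Proof of Theorem 10

Put $t=x/200$ and $\theta=2\Theta\ge2/t$. We construct a perturbation of frequency $\theta$ with two properties. Its effect cancels exactly on paths that stay between two barriers, and its net flow through the barriers is of relative size $1/n$. Infinite products of the kind used in Step 2 come from the moment method in control theory (Fattorini and Russell, 1971).

**Step 1: barriers.** On each side of $o$ choose a level $y$ with $\Phi_y'(\theta)=t$, if there is one, and call it a barrier. Since $\theta$ is not admissible,
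$$J_y(\theta)>\log n\qquad\text{at every barrier.} \tag{11}$$
On a side without a barrier, $\Phi_y'(\theta)<t$ for all $y$.

Kill $Y$ at the first time $\zeta$ at which it hits a barrier or an absorbing endpoint. We claim that the $\theta$-resolvent of the killed process has trace at most $2t+3/\theta$ in $L^2(m)$.

To see this, kill in addition at $o$ if it is interior, and at the reflecting endpoints other than $o$. Each side then has trace at most $t$ by Lemma 3(i). On a side without a barrier we use monotone convergence of the Green functions. Removing the killing at a point $u_0$ adds $G_\theta(u,u_0)^2/G_\theta(u_0,u_0)$ to the diagonal, where $G_\theta$ is the new Green function. The $m$-integral of this term is at most $\int G_\theta(u,u_0)\,m(du)\le1/\theta$. There are at most three such points, which proves the claim.

So the killed process has eigenvalues $0\le\mu_1\le\mu_2\le\dots$. Put $\mu_0=0$ and $a_k=(\mu_k^2+\theta^2)^{1/2}$. Then
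$$\sum_{k\ge0}1/a_k\le\sqrt2\,(2t+4/\theta)\le6t. \tag{12}$$

**Step 2: the perturbation.** Fix an integer $p\ge\beta+3$ and write $\operatorname{sinc}v=v^{-1}\sin v$. Define
$$q_0(\omega)=\operatorname{sinc}^p\Big(\frac{t(\omega-\theta)}p\Big),\qquad q(\omega)=q_0(\omega)\prod_{k\ge0}\frac{\mu_k+i\omega}{\mu_k+i\theta}\,\operatorname{sinc}^2\Big(\frac{3(\omega-\theta)}{a_k}\Big).$$
By (12), $q$ is entire of exponential type at most $37t$. Also $q(\theta)=1$ and $q(i\mu_k)=0$ for all $k\ge0$.

For real $\omega\notin(\theta,2\theta)$ we have $\omega^2-\theta^2\le3(\omega-\theta)^2$, and hence
$$\Big|\frac{\mu_k+i\omega}{\mu_k+i\theta}\Big|^2\le1+\frac{3(\omega-\theta)^2}{a_k^2}.$$
The elementary inequality $\operatorname{sinc}^2v\le(1+v^2/3)^{-1}$ then gives $|q|\le|q_0|$ at these $\omega$. On $(\theta,2\theta)$ we have $|q|\le\prod_k(1+\theta/a_k)\le e^{6t\theta}$.

By the Paley–Wiener theorem, $q(\omega)=\int e^{i\omega v}h_0(v)\,dv$ for a function $h_0\in C^{p-2}$ supported in $[-37t,37t]\subset(-x/4,x/4)$. With $B=\|h_0\|_\infty$,
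$$2/x\le B\le Ce^{7t\theta},\qquad\|h_0^{(j)}\|_\infty\le C\theta^jB\quad(j\le p-2). \tag{13}$$
The bounds on $B$ follow from $q(\theta)=1$ and Fourier inversion. For the derivatives, split $q$ with the cutoff $\kappa(\omega/(8\theta))$. The first part corresponds to the convolution of $h_0$ with $8\theta K_0(8\theta\,\cdot)$, whose $j$-th derivative is at most $C\theta^jB$. The second part contributes at most $\int_{|\omega|>2\theta}|\omega|^j|q_0|\,d\omega\le C$.

**Step 3: its effect on $Y_T$.** Let $h$ be a translate of $h_0$ supported in $(0,2x)$. We show that
$$\|P_h\|\le CB/n,\qquad\text{and }P_h=0\text{ if there are no barriers.} \tag{14}$$
By the strong Markov property,
$$P_h=\int h(v)\,\mathrm P(Y_v\in\cdot\,,\,v<\zeta)\,dv+\sum_y\int_0^\infty F_y(r)\,\mathrm P_y(Y_r\in\cdot\,)\,dr,$$
where $F_y(r)=\mathrm E[h(r+\zeta);\,\zeta<\infty,\,Y_\zeta=y]$. The sum runs over the barriers and the absorbing endpoints.

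We have $\int h(v)e^{-\mu_kv}\,dv=0$ for all $k$. So the integral of $h$ against the killed semigroup is the zero operator on $L^2(m)$. Apply it to continuous test functions of compact support. By continuity in the starting point, the first term of $P_h$ vanishes.

For an absorbing endpoint $y$, put $\pi(u)=\mathrm P_u(\zeta<\infty,Y_\zeta=y)$. The corresponding term is a point mass of weight
$$\int h(v)\big(\pi(o)-\mathrm E[\pi(Y_v);v<\zeta]\big)\,dv.$$
This is zero, because $\int h=0$ and the first term of $P_h$ vanishes.

Now let $y$ be a barrier. Apply Theorem 2 to $Y$ absorbed at the other barrier, if there is one. This gives
$$\psi^\circ(z):=\mathrm E[e^{-z\zeta};\,\zeta<\infty,\,Y_\zeta=y]=S^\circ(z)/\Pi(z),$$
with the same $\Pi$ as for $\psi_y$ and with $S^\circ\le S$ on $(0,\infty)$. As a function on $\mathbb R$, $F_y$ has a Fourier transform of modulus $|q(\omega)\psi^\circ(i\omega)|$.

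For $|\omega|\ge\theta$, (2), Lemma 3(ii) and (11) give
$$|\psi^\circ(i\omega)|\le\sqrt2\,S(\theta)e^{-A(\theta)}\le\sqrt2/n .$$
For $|\omega|<\theta$ the quotient $|\mu+i\omega|/|\mu+i\theta|$ increases with $\mu$. Moreover $\mu_k\le\lambda_k$ for $k\ge1$, by the min–max principle. Using also $|\omega|S(|\omega|)\le\theta S(\theta)$, we get
$$|q(\omega)\psi^\circ(i\omega)|\le|q_0(\omega)|\cdot\frac{|\omega|}\theta\cdot\frac{|\Pi(i\omega)|}{|\Pi(i\theta)|}\cdot\frac{\sqrt2\,S(|\omega|)}{|\Pi(i\omega)|}\le\frac{\sqrt2}n\,|q_0(\omega)| .$$
Plancherel's theorem yields $\|F_y\|_2\le C(\|h\|_2+\|q_0\|_2)/n\le CB/n$. Since $F_y$ vanishes on $(2x,\infty)$, (14) follows.

**Step 4: two hypotheses.** Let $f_0$ be the uniform density on $[0,2x]$. It belongs to both classes. Suppose that $f_1$ belongs to the class under consideration and that $n\|P_{f_1-f_0}\|\le1$. Le Cam's two-point bound then shows that the minimax risk is at least $c\,|f_1(x)-f_0(x)|$; see Tsybakov (2009, Chapter 2).

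For $\mathcal H_\tau$, translate $h_0$ and multiply it by a unimodular constant to obtain $h$ with $h(x)=B$. Put
$$f_1=f_0+c_0\,\theta^{-\beta}B^{-1}\operatorname{Re}h .$$
By (13) and interpolation, the Hölder norm of $h$ is at most $C\theta^\beta B$. For small $c_0$, $f_1$ is therefore a density in $\mathcal H_\tau$, and (14) gives $n\|P_{f_1-f_0}\|\le1$. This proves the first bound.

For $\mathcal A_\tau$, take the mixture of translates
$$h(v)=\int_{x/4}^{7x/4}e^{-i\theta(r-x)}h_0(v-r)\,dr .$$
It is supported in $(0,2x)$ and satisfies $\int h=0$, $\|h\|_\infty\le CB$ and $\|P_h\|\le CB/n$. For $|v-x|\le x/2$ it equals $e^{-i\theta(v-x)}q(\theta)=e^{-i\theta(v-x)}$. Hence
$$f_1=f_0+c_0\,e^{-\theta\rho}B^{-1}\operatorname{Re}h$$
lies in $\mathcal A_\tau$ and satisfies $n\|P_{f_1-f_0}\|\le1$ for small $c_0$. By (13), $f_1(x)-f_0(x)\ge ce^{-C\theta}$. ∎

## 9 Appendix

**Lemma 14.** *Let $K$ be given by (4), with $1\le M\le\Omega$.*

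(i) *For real $\sigma$ and $\omega$,*
$$|\tilde K(\sigma+i\omega)|\le e^{\sigma^2/(2M)},\qquad\int_{|\omega|>\Omega}|\tilde K(\sigma+i\omega)|\,d\omega\le8\,e^{\sigma^2/(2M)-\Omega^2/(8M)} .$$

(ii) *The error $|K*f(x)-f(x)|$ is at most $C\Omega^{-\beta}$ for $f\in\mathcal H_\infty$, and at most $Ce^{-cM}$ for $f\in\mathcal A_\infty$.*

*Proof.* Part (i) follows from the Gaussian tail bound and the formula
$$\tilde K(s)=(2\pi M)^{-1/2}\int\kappa(v/\Omega)\,e^{(s-iv)^2/(2M)}\,dv .$$

Since $\kappa=1$ on $[-\frac14,\frac14]$, this formula also gives $\int v^jK(v)\,dv=\mathbf 1_{\{j=0\}}+O(e^{-\Omega/32})$ for each $j$. Moreover, $\int|v|^\beta|K(v)|\,dv$ and $\sup_{|v|\ge\rho}|K(v)|$ are $O(\Omega^{-\beta})$. Taylor expansion of $f$ at $x$ gives the Hölder bound.

For analytic $f$, note that $\Omega K_0(\Omega v)$ is an average of the kernels $\sin(\xi v)/(\pi v)$ with $\xi\in[\Omega/4,\Omega/2]$. Let $r=\min(\rho/2,1/4)$. In
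$$\int\frac{\sin\xi v}{\pi v}\,e^{-Mv^2/2}f(x-v)\,dv$$
the range $|v|>r$ contributes $O(e^{-Mr^2/2})$. On $[-r,r]$, split the sine into exponentials and move the two paths to the upper and lower semicircles of radius $r$. The pole contributes $f(x)$. On the semicircles the integrands are at most
$$C\exp\big(-M(\operatorname{Re}v)^2/2-M|\operatorname{Im}v|/8\big)\le Ce^{-cM}.\qquad∎$$

The last lemma is the two-constants theorem; see Ransford (1995, Section 4.3).

**Lemma 15.** *Let $F$ be holomorphic with $|F|\le C$ in a domain with piecewise smooth boundary. Suppose its boundary values on an arc are at most $\varepsilon\le C$ in modulus. Then $|F(s)|\le\varepsilon^{\varpi(s)}C^{1-\varpi(s)}$, where $\varpi(s)$ is the harmonic measure of the arc seen from $s$.*
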